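\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{corrly}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newtheorem{problem}{Problem}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Expect}{\mathbb{E}}
\newcommand{\indic}{\mathbb{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\CADD}{\mathsf{CADD}}
\newcommand{\WADD}{\mathsf{WADD}}
\newcommand{\FAR}{\mathsf{FAR}}
\newcommand{\PDC}{\mathsf{PDC}}
\newcommand{\ADC}{\mathsf{ADC}}
\newcommand{\Psie}{\Psi_{\mathrm E}}
\newcommand{\Psib}{\Psi_{\mathrm B}}

\begin{document}
\title{Data-Efficient Quickest Change Detection When Observations Must Be Booked in Advance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quickest change detection with a duty cycle constraint is studied when each decision to take or skip an observation must be made $\ell$ slots ahead. The DE-CuSum algorithm uses $\ell=0$, and fractional sampling is a policy with $\ell=\infty$. The minimax delay is determined over the whole range between them, under the criteria of both Lorden and Pollak, as the false alarm rate goes to zero. Let $N$ be the first-order delay under full sampling. Skipping observations is asymptotically free if and only if $\ell=o(N)$. The two criteria agree to first order for $\ell\le N$ and separate for longer lead times. Under Pollak's criterion there is then a second-order term of order $\sqrt{N\log N}$, whose exact coefficient is obtained. It is attained by combining long bursts of observations with short pilot tests. The lower bounds cover all randomized policies and need only a finite variance of the log likelihood ratio.
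\end{abstract}

\section{Introduction}
A sequence of independent observations $\{X_n\}$ has density $f_0$ until an unknown change point, and density $f_1$ from then on. Quickest change detection asks for an alarm that follows the change closely and seldom precedes it. The standard minimax formulations are those of Lorden \cite{lorden} and Pollak \cite{pollak}. In both, the least delay at false alarm rate $\alpha$ is asymptotic to $N=|\log\alpha|/I$, where $I=D(f_1\|f_0)$, and the CuSum algorithm \cite{page} attains it; see \cite{lai}.

In \cite{bv}, following their Bayesian study \cite{bv-bayes}, Banerjee and Veeravalli allow only a fraction $\beta$ of the pre-change observations to be taken. Choosing these by coin tosses, which is called fractional sampling, gives delay about $N/\beta$. Their DE-CuSum algorithm chooses them from the data and keeps the delay at $N+O(1)$. The theory has been extended to composite and robust models \cite{bv-comp}, \cite{hou}, and to several experiments \cite{lubenia}. In these works the observation in one slot can switch the sensor on for the very next slot.

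That is not possible if an instrument has to be reserved, or a sampling plan has to be sent to a remote sensor. It is therefore natural to ask how much of the gain of the DE-CuSum algorithm survives when observations must be booked with a \emph{lead time} of $\ell$ slots.

In this paper we answer that question. Let $\ell=\lfloor rN\rfloor$ with $0\le r\le\infty$, and put
\begin{equation}\label{eq:par}
\bar r=\min\{r,1/\beta\},\qquad \zeta=(\bar r-1)^+,\qquad \phi=(1-\beta-\beta\bar r)^+ .
\end{equation}
We show that the minimax delay is $d_{\rm L}N+O(\sqrt N)$ under Lorden's criterion, and $d_{\rm P}N+(\kappa+o(1))\sqrt{N\log N}$ under Pollak's, where
\begin{equation}\label{eq:const}
d_{\rm L}=1+(1-\beta)\bar r,\qquad d_{\rm P}=d_{\rm L}-\frac{\beta\zeta^2}{2},\qquad
\kappa=\frac{\beta\sigma\zeta^2}{2I}+\frac{\phi\,\zeta}{\sqrt{2I}} .
\end{equation}
Here $\sigma^2$ is the post-change variance of the log likelihood ratio. We measure the duty cycle over the whole run to false alarm, for the reason given in Remark~\ref{rem:pdc}.

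The closest work outside this line is on asynchronous communication. In \cite{tcc} it is shown that adaptive sparse sampling costs no first-order decoding delay, whereas non-adaptive sampling at rate $\beta$ multiplies it by at least $1/\beta$; see also \cite{ct}. Those results concern the two extreme lead times and a high-probability notion of delay. The idea of using a test of logarithmic length to trigger dense sampling appears there, and we use it too. Open-loop policies under a switching cost are studied in \cite{lau}. In process control, tests separated by idle periods are analyzed in \cite{assaf}, and grouped and dispersed sampling are compared numerically in \cite{reynolds}. We know of no earlier minimax result for intermediate lead times.

Section~\ref{sec:review} recalls the case $\ell=0$ and explains what a lead time changes. Sections~\ref{sec:form}, \ref{sec:algo} and \ref{sec:anal} contain the formulation, the algorithm and the analysis. Section~\ref{sec:trade} evaluates the trade-off. Table~\ref{tab:gloss} collects the notation.

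\begin{table}[htbp]
\centering
\caption{Glossary}\label{tab:gloss}
\begin{tabular}{|l|l|}
\hline
\textbf{Symbol}&\textbf{Definition}\\\hline
$\Prob_t$, $\Prob_\infty$& law with change at slot $t$, and with no change\\
$Z_n$, $S_j$& $\log(f_1(X_n)/f_0(X_n))$, and $Z_1+\dots+Z_j$\\
$I$, $\sigma^2$& mean and variance of $Z_1$ under $\Prob_1$\\
$N$, $\Delta$& $|\log\alpha|/I$, and $\sqrt{N\log N}$\\
$M_n$& $1$ if $X_n$ is taken, $0$ if it is skipped\\
$c(t,s)$& $\sum_{t\le n<s}M_n$\\
$T$& $\Expect_\infty[\tau]$\\\hline
\end{tabular}
\end{table}

\section{Data-Efficient Detection without Lead Time}\label{sec:review}
\subsection{The DE-CuSum algorithm}
The algorithm of \cite{bv} accumulates log likelihood ratios. When the sum becomes negative, it sleeps for a time proportional to the (possibly truncated) undershoot and starts again from zero. Sleep is frequent before the change. After the change, the expected number of skipped slots is bounded uniformly in the alarm threshold. This is why the delay is $N+O(1)$.

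\subsection{Insights for a positive lead time}
The following heuristics motivate our algorithm. The proofs do not rely on them.
\begin{enumerate}
\item Skipping slot $s$ delays the detection of a change at $t$ when two things hold: $s-t\le\ell$, so that the schedule cannot yet have reacted, and fewer than $N$ observations lie between $t$ and $s$.
\item Under Lorden's criterion the change may be placed where the booked schedule is thinnest. This favors even spacing.
\item Under Pollak's criterion a random phase turns the worst case into an average. A slot skipped just after $N$ consecutive observations harms only about $N$ change points. If $\ell>N$, this favors bursts of length about $N$.
\item A burst needs a safety margin, and a long gap needs a few observations to trigger bookings. These two costs are the two terms of $\kappa$.
\end{enumerate}

\section{Minimax Formulation with Lead Time}\label{sec:form}
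Assume that $f_0$ and $f_1$ are mutually absolutely continuous, $0<I<\infty$, and $\sigma^2<\infty$. Then $\sigma>0$ and $\rho=\int\sqrt{f_0f_1}<1$.

Let $U_0,U_1,\dots$ be independent randomization variables, independent of the data. Let $\F_n$ be generated by $U_0,\dots,U_n$, by $M_1,\dots,M_n$, and by the observations taken up to slot $n$. Set $\F_n=\F_0$ for $-\infty\le n<0$. A \emph{policy with lead time} $\ell$ is a pair $\Psi=(\tau,\{M_n\}_{n\ge1})$, in which $\tau\ge1$ is a stopping time of $\{\F_n\}$ and
\[
M_n\text{ is }\F_{n-\ell-1}\text{-measurable for every }n.
\]
Only the observation control is delayed; the alarm is not. The values of $M_n$ after $\tau$ do not affect performance. A policy with lead time $\ell$ also has every smaller lead time.

The false alarm rate is $\FAR(\Psi)=1/T$, and the delays are
\[
\CADD(\Psi)=\sup_t\Expect_t[\tau-t\mid\tau\ge t],\qquad
\WADD(\Psi)=\sup_t\operatorname{ess\,sup}\Expect_t[(\tau-t)^+\mid\F_{t-1}].
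\]
The first supremum is over $t$ with $\Prob_\infty(\tau\ge t)>0$. The history in the second includes the bookings already made. Clearly $\CADD\le\WADD$. For $T<\infty$, define the average duty cycle
\[
\ADC(\Psi)=\frac1T\,\Expect_\infty\Big[\sum_{n=1}^{\tau}M_n\Big].
\]
It is the long-run fraction of slots observed when the policy is restarted after each false alarm.

\begin{problem}\label{pr:P}
Minimize $\CADD(\Psi)$ over policies with lead time $\ell$, subject to $0<\FAR(\Psi)\le\alpha$ and $\ADC(\Psi)\le\beta$.
\end{problem}
\begin{problem}\label{pr:L}
Minimize $\WADD(\Psi)$ over the same policies.
\end{problem}
We call these policies \emph{admissible}, and write $\CADD^*$ and $\WADD^*$ for the two infima.

\begin{remark}\label{rem:pdc}
The metric in \cite{bv} is $\PDC=\limsup_n n^{-1}\Expect_\infty[c(1,n)\mid\tau\ge n]$. It ignores every finite initial segment, and so cannot register the cost of a lead time. To see this, run the CuSum algorithm on all the data up to a large fixed time. After that, take no observations and stop with probability $1/2$ in each slot. This policy has $\ell=\infty$ and $\PDC=0$. Its $\FAR$ is as close as we like to that of the CuSum algorithm, and its $\WADD$ is at most $2$ larger. The $\ADC$ constraint excludes it. For the DE-CuSum algorithm, $\ADC$ is the mean sampling time per cycle divided by the mean cycle length.
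\end{remark}

\section{The LT-CuSum algorithm}\label{sec:algo}
The lead-time CuSum algorithm follows a base schedule $B_n\in\{0,1\}$ fixed at time zero. An alert statistic $V_n$, computed from the base observations only, books additional slots.

\begin{algorithm}[LT-CuSum]
Fix $A>0$ and $D=|\log\alpha|+1$. Set $V_n=C_n=0$ for $n\le0$. For $n\ge1$, let
\begin{align*}
M_n&=1\quad\text{if and only if}\quad B_n=1\ \text{ or }\ V_{n-\ell-1}\ge A,\\
V_n&=(V_{n-1}+B_nZ_n)^+,\qquad C_n=(C_{n-1}+M_nZ_n)^+ .
\end{align*}
Stop at $\tau=\inf\{n\ge1:C_n>D\}$. If $\ell=\infty$, then $M_n=B_n$.
\end{algorithm}

We use two versions. In both, $\beta_0=\beta-2N^{-1/2}$.

The \emph{even version} $\Psie$ has $B_n=\lfloor\beta_0n\rfloor-\lfloor\beta_0(n-1)\rfloor$ and $A=2\log N$.

The \emph{burst version} $\Psib(\epsilon)$ is defined for $r>1$ and $\epsilon>0$. It has $A=\frac12\log N$ and
\begin{gather*}
b=\Big\lceil N+\frac{(1+\epsilon)\sigma\Delta}{I}\Big\rceil,\qquad
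k=\Big\lceil\frac{(1+\epsilon)\log N}{2I}\Big\rceil,\qquad P=\lceil\zeta\sqrt{Nk}\,\rceil,\\
J=\Big\lceil\frac{\phi N/\beta+N^{3/4}}{P}\Big\rceil,\qquad
\Pi=\Big\lceil\frac{b+kJ}{\beta_0}\Big\rceil .
\end{gather*}
The base schedule repeats a \emph{frame} of $\Pi$ slots, with positions $-b+1,\dots,g$, where $g=\Pi-b$. The base positions are the \emph{burst} $(-b,0]$ and the \emph{pilots} $(iP-k,iP]$, $1\le i\le J$. The other positions are \emph{free}. We have $kJ=O(\Delta)$ and $g=(1-\beta)N/\beta+O(\Delta)$, so for small $\alpha$
\begin{equation}\label{eq:cover}
g-\ell\le JP\le g .
\end{equation}
An \emph{epoch} consists of $\lceil N\rceil$ frames and has length $Q=\lceil N\rceil\Pi$. At the start of each epoch the algorithm restarts, with all earlier values of $V$ and $C$ treated as zero. Slot $1$ is placed at a uniformly random position in the epoch, called the offset. The restarts serve only to simplify the conditioning on $\{\tau\ge t\}$.

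\section{Analysis of the LT-CuSum algorithm}\label{sec:anal}
Fix $f_0$, $f_1$, $\beta\in(0,1)$ and $r$, and let $\alpha\to0$. The parameter $\epsilon\in(0,1/2)$ is fixed. The $O$ and $o$ terms may depend on $\epsilon$, but are uniform over policies. The letter $K$ denotes constants that depend on neither $\epsilon$ nor $\alpha$.

We use three standard facts. First, $\Prob_t=\Prob_\infty$ on $\F_{t-1}$, and the density of $\Prob_t$ with respect to $\Prob_\infty$ on $\F_s$ is $\exp(\sum_{n=t}^sM_nZ_n)$. Second, since $M_n$ is predictable, the observations taken from slot $t$ on are i.i.d.\ given $\F_{t-1}$, under $\Prob_t$ and under $\Prob_\infty$. (If only finitely many are taken, append independent copies.) Under $\Prob_t$ we call their cumulative log likelihood ratios the \emph{post-change walk}. Third, by Ville's inequality, a nonnegative martingale started at $1$ reaches $e^x$ with probability at most $e^{-x}$.

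The lower bounds rest on three lemmas, all proved in the appendix. Define
\begin{gather*}
a=|\log\alpha|-5\log N,\qquad \nu=\inf\{j\ge1:S_j>a\},\qquad H(j)=\Prob_1(\nu\le j),\\
\mu=\Expect_1[(N+1-\nu)^+],\qquad b_0=N+\frac{(1-\epsilon)\sigma\Delta}{I},\qquad \psi(j)=\frac j{b_0}-H(j).
\end{gather*}
The first lemma says that one observation buys at most $1/b_0$ of detection probability, and it measures the waste $\psi$.

\begin{lemma}\label{lem:pass}
We have $\mu=O(\sqrt N)$. For small $\alpha$,
\[
\psi(j)\ge\begin{cases}
(1-\epsilon)j/b_0,&0\le j\le N-\Delta,\\
N^{-(1-\epsilon)/2},&N-\Delta<j\le b_0,\\
(j-b_0)/b_0,&j>b_0.
\end{cases}
\]
\end{lemma}

The second is a conditional form of the change of measure argument in \cite{lai}. Let $W=\lceil N^2\rceil$ and $\pi_t=\Prob_\infty(t\le\tau<t+W\mid\F_{t-1})$.

\begin{lemma}\label{lem:com}
For an admissible policy, $\sum_te^a\Expect_\infty[\pi_t]\le2TN^{-3}$. For every $\F_{t-1}$-measurable integer $j\ge0$,
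\[
\Prob_t\big(t\le\tau<t+W,\ c(t,\tau+1)\le j\ \big|\ \F_{t-1}\big)\le H(j)\,\indic_{\{\tau\ge t\}}+e^a\pi_t .
\]
\end{lemma}

The third concerns deterministic schedules and is the core of the converse. Suppose $r\le1/\beta$, and put
\[
w=(\ell-\lfloor N\rfloor)^+,\quad k_0=\Big\lfloor\frac{(1-\epsilon)\log N}{2I}\Big\rfloor,\quad
\theta=\lceil\sqrt N\log N\rceil,\quad \Theta=\lceil\sqrt N\log^2N\rceil .
\]
Note that $w=\zeta N+O(1)$. Take any binary sequence $\{M_s\}$ and any $n\ge1$. Suppose that the first $n$ terms have $m$ ones, and $z$ zeros at $s_1<\dots<s_z$. A \emph{pair} is an $(i,j)$ with $1\le i<j\le z$ and $j-i<w$. Write $c_{ij}=c(s_i,s_j)$, and define
\begin{align*}
F&=\sum_{s\le n:\,M_s=0}\ \ \sum_{t\ge1:\ s-\ell<t\le s}\big(1-H(c(t,s))\big),\qquad
R=\sum_{\text{pairs}}\psi(c_{ij})\ge0,\\
G&=\#\{(t,j):1\le t\le n,\ 0\le j<\theta,\ c(t,t+\ell)\le\Theta,\ c(t,t+j)\le k_0\}.
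\end{align*}
Here $F$ measures the delay incurred before the schedule can react, $R$ measures wasted observations, and $G$ measures the wait for an alert.

\begin{lemma}\label{lem:comb}
For small $\alpha$, uniformly in the sequence and in $n$:
\begin{enumerate}
\item[(a)] $F\ge(\ell-\mu)z-\ell^2-mw^2/(2b_0)+R$.
\item[(b)] If $\zeta>0$ and $\epsilon<\zeta/4$, then $R+G\ge(z-rm-K\epsilon n)\,\zeta\Delta/\sqrt{2I}-N^2$.
\end{enumerate}
\end{lemma}

\subsection{Meeting the $\FAR$ and $\ADC$ constraints}
\begin{theorem}\label{thm:adm}
For small $\alpha$, the policies $\Psie$ and $\Psib(\epsilon)$ are admissible.
\end{theorem}
\begin{IEEEproof}
Consider $\Psie$. Under $\Prob_\infty$, the number of observations taken up to $\tau$ is the run length of an ordinary CuSum algorithm. Its mean is finite and at least $e^D$ \cite{lorden}. Base slots are at most $\lceil1/\beta_0\rceil$ apart, so $1/\alpha\le T<\infty$.

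At most $\beta_0\tau$ base slots occur up to $\tau$. Any other observed slot up to $\tau$ has the form $u+\ell+1$, with $\sum_{n=t}^uB_nZ_n\ge A$ for some $t\le u\le\tau$. This sum is independent of $\{\tau\ge t\}$, and $\Prob_\infty(S_j\ge A)\le e^{-A/2}\rho^j=\rho^j/N$. Summing over $t$ and $u$ bounds the expected number of such slots by $T\lceil1/\beta_0\rceil/(N(1-\rho))$. Hence $\ADC\le\beta_0+O(1/N)\le\beta$.

Now consider $\Psib(\epsilon)$ under $\Prob_\infty$. Given the offset, the epochs are independent. Apply Ville's inequality from each starting slot. It shows that an epoch, or a part of one, contains an alarm with probability at most
\begin{equation}\label{eq:delta}
\delta=Qe^{-D}=O(N^2\alpha).
\end{equation}
Complete epochs share one alarm probability. It is positive, because $bI>D$ implies $\Prob_1(S_b>D)>0$ and hence $\Prob_\infty(S_b>D)>0$. Let $L$ be the number of epochs after the first that begin by time $\tau$. Then $(1-\delta)/\delta\le\Expect_\infty[L]<\infty$, and
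\[
\infty>T\ge Q(\Expect_\infty[L]-1)\ge e^D(1-2\delta)\ge1/\alpha .
\]
Ville's inequality in reversed time gives $\Prob_\infty(V_u\ge A)\le N^{-1/2}$ at every position of an epoch. A complete epoch, run to its end, therefore uses at most $(\beta-N^{-1/2})Q$ observations on average. Thus
\[
\ADC\le\frac{1+(\beta-N^{-1/2})\Expect_\infty[L]}{\Expect_\infty[L]-1}=\beta-N^{-1/2}+O(\delta)\le\beta .
\]
\end{IEEEproof}

\subsection{$\WADD$ and $\CADD$ of the LT-CuSum algorithm}
Let $\nu_D$ be the number of steps the post-change walk needs to exceed $D$. By Wald's identity and the overshoot bound in \cite{lorden-excess}, its mean is $N+O(1)$. In the absence of a restart, the alarm comes no later than the $\nu_D$-th post-change observation.

\begin{theorem}\label{thm:upL}
$\WADD(\Psie)\le d_{\rm L}N+O(\sqrt N)$.
\end{theorem}
\begin{IEEEproof}
Let the change occur at $t$, and condition on $\F_{t-1}$ with $\tau\ge t$. The base slots alone give $\tau-t+1\le\lceil\nu_D/\beta_0\rceil$, which has mean $N/\beta+O(\sqrt N)$. This settles $r\ge1/\beta$.

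For $r<1/\beta$, bound $\tau-t+1$ by $\nu_D$ plus the number of skipped slots. At most $(1-\beta_0)(\ell+1)+1$ slots in $[t,t+\ell]$ are skipped. A slot $u+\ell+1$ with $u\ge t$ is skipped only if $\sum_{n=t}^uB_nZ_n<A$. Since $\Prob_1(S_j<A)\le\min\{1,N\rho^j\}$, the expected number of these is $O(\log N)$.
\end{IEEEproof}

\begin{theorem}\label{thm:upP}
If $r>1$, then $\CADD(\Psib(\epsilon))\le d_{\rm P}N+((1+\epsilon)\kappa+o(1))\Delta$.
\end{theorem}
\begin{IEEEproof}
\emph{The phase.} The interval $[1,t-1]$ consists of complete epochs and at most two partial ones. The number of complete epochs varies by at most one with the offset. By \eqref{eq:delta}, the probabilities of $\{\tau\ge t\}$ under two offsets have ratio at most $(1-\delta)^{-3}$. So, given $\tau\ge t$, slot $t$ has each position in the epoch with probability at most $(1-\delta)^{-3}/Q$, uniformly in $t$. It therefore suffices to bound the delay given $\F_{t-1}$ by a function of the position, and to average that function uniformly.

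\emph{Failure of a burst.} Since $\Expect_1[e^{-Z_1}]=1$ and $\sigma^2<\infty$, dominated convergence gives $\log\Expect_1[e^{-s(Z_1-I)}]\sim\sigma^2s^2/2$ as $s\downarrow0$. Also $bI-D\sim(1+\epsilon)\sigma\Delta$. Chernoff's bound yields
\[
p=\Prob_1(S_b\le D)\le N^{-(1+\epsilon)^2/2+o(1)}=o(N^{-1/2}).
\]
Each complete post-change burst independently has log likelihood ratio above $D$ with probability $1-p$, and this forces an alarm. In particular, the conditional mean delay is always $O(N)$. Changes in the last frame of an epoch thus contribute $O(1)$ to the average.

Let $t$ have position $x$ in any other frame, and let $s^*$ be the last slot of the next frame's burst. Then $(\tau-s^*)^+$ has conditional mean at most $\Pi p/(1-p)=o(\sqrt N)$. No restart occurs in $(t,s^*]$, so
\begin{equation}\label{eq:split}
\min\{\tau,s^*\}-t+1\le\nu_D+Y_1+Y_2 .
\end{equation}
Here $Y_1$ and $Y_2$ count the slots of the current frame that are skipped between $t$ and $\tau$, at positions at most $x+\ell$ and greater than $x+\ell$, respectively. Write $\overline Y_1$ and $\overline Y_2$ for their worst-case conditional means, averaged over $x$. Let $e(x,y)$ be the number of base positions in $[x,y]$.

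\emph{Slots skipped within the lead time.} The $i$-th free position $y$ is counted in $Y_1$ only if $y-\ell\le x\le y$ and $\nu_D>e(x,y)$. There are $i$ free positions $x\le y$, and the base positions $x\le y$ give distinct values of $e(x,y)$. Summed over $x$, the probability of being counted is therefore at most $\min\{\ell+1,\ i+\Expect[\nu_D]\}$.

The number of free positions is $g'=(1-\beta_0)\Pi+O(1)=(1-\beta)N/\beta+O(\Delta)$. We claim that
\[
\sum_{i=1}^{g'}\min\{rN,N+i\}\le g'\bar rN-\tfrac12\zeta^2N^2+O(\Delta^2).
\]
For $r<1/\beta$ this is direct summation, because $g'>\zeta N$. For $r\ge1/\beta$, bound each term by $N+i$ and use $g'=\zeta N+O(\Delta)$. Dividing by $\Pi=(b+kJ)/\beta+O(\sqrt N)$ gives
\begin{equation}\label{eq:Y1}
\overline Y_1\le(d_{\rm P}-1)N+\frac{\beta\zeta^2}{2}(b-N+kJ)+O(\sqrt N).
\end{equation}

\emph{Slots skipped for want of an alert.} A position $u+\ell+1\le g$ with $u\ge x$ is skipped with probability at most $\Prob_1(S_{e(x,u)}<A)$. By \eqref{eq:cover}, only $x\le u\le JP$ need be considered.

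First count the choices of $(x,u)$ with $e(x,u)<k$. The free positions $x$ preceding each pilot give at most $P^2/2$. At most $k(J+1)$ positions $x$ lie in a pilot or in the last $k$ slots of the burst, and each gives at most $P+k$. Every other burst position gives at most $k$. The total is at most $JP^2/2+O(N\log N)$.

For $j\ge k$ we have $A\le jI/(1+\epsilon)$, so Chernoff's bound gives $\Prob_1(S_j<A)\le e^{-\eta j}$ for some $\eta=\eta(\epsilon)>0$. For each $x$, at most $P$ values of $u$ have $e(x,u)=j$. These terms add $o(P)$ for each $x$. Since $JP/\Pi\to\phi$,
\begin{equation}\label{eq:Y2}
\overline Y_2\le\phi P/2+o(\Delta).
\end{equation}

Finally, $kJ=\phi Nk/(\beta P)+o(\Delta)$, and the choice of $P$ gives
\[
\frac{\beta\zeta^2}{2}kJ+\frac{\phi P}2=\phi\zeta\sqrt{Nk}+o(\Delta)
=\sqrt{1+\epsilon}\,\frac{\phi\zeta}{\sqrt{2I}}\,\Delta+o(\Delta).
\]
The theorem follows from \eqref{eq:split}--\eqref{eq:Y2} and the choice of $b$.
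\end{IEEEproof}

\subsection{Lower bounds on $\WADD$ and $\CADD$}
Shortening the lead time enlarges the class of policies. In this subsection we may therefore assume $r=\bar r\le1/\beta$. We write $m$ and $z$ for the numbers of observed and skipped slots in $[1,\tau]$. For an admissible policy,
\begin{equation}\label{eq:mz}
\Expect_\infty[m]\le\beta T,\qquad \Expect_\infty[z]\ge(1-\beta)T,\qquad T\ge e^{IN}.
\end{equation}

\begin{theorem}\label{thm:lowL}
Every admissible policy has $\WADD\ge d_{\rm L}N-O(\sqrt N)$.
\end{theorem}
\begin{IEEEproof}
Let $\lambda=\beta+1/N$ and
\[
\mathcal A_t=\{\tau\ge t,\ c(t,t+j)\le\lambda j\text{ for }1\le j\le\ell\}\in\F_{t-1}.
\]
We use the covering argument of the maximal ergodic theorem. Each $t\le\tau-\ell$ for which $\mathcal A_t$ fails begins a subinterval of $[1,\tau]$ in which the density of observations exceeds $\lambda$. Choosing such intervals greedily from the left covers all these $t$ by disjoint intervals, of total length at most $m/\lambda$. Hence
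\[
\sum_t\Prob_\infty(\mathcal A_t)\ge T-\ell-\beta T/\lambda\ge T/(2N).
\]
By the first part of Lemma~\ref{lem:com}, for some $t$ the event $\mathcal A_t\cap\{e^a\pi_t\le4N^{-2}\}$ has positive probability. We work on this event.

Let $\chi(x)=\min\{x/\lambda,\ x+(1-\lambda)\ell\}$. This function is increasing and $\lambda^{-1}$-Lipschitz, and $j\ge\chi(c(t,t+j))$ for every $j\ge1$. With $n=\lfloor N\rfloor$ we have $W\ge\chi(n)$, so
\[
\tau-t+1\ge\chi(n)-\frac1\lambda\sum_{j=0}^{n-1}\indic_{\{\tau<t+W,\ c(t,\tau+1)\le j\}}.
\]
Now $\sum_{j<n}H(j)\le\mu$, and Lemma~\ref{lem:com} gives
\[
\Expect_t[\tau-t+1\mid\F_{t-1}]\ge\chi(n)-(\mu+4/N)/\lambda .
\]
Since $\chi(n)=d_{\rm L}N+O(1)$ and $\mu=O(\sqrt N)$, the theorem follows.
\end{IEEEproof}

\begin{theorem}\label{thm:lowP}
Every admissible policy has $\CADD\ge d_{\rm P}N+(\kappa-o(1))\Delta$. If $r\le1$, it has $\CADD\ge d_{\rm P}N-O(\sqrt N)$.
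\end{theorem}
\begin{IEEEproof}
We may assume $\CADD\le2N/\beta$. As in \cite{pt}, weight the conditional delays by $\Prob_\infty(\tau\ge t)$. This gives
\[
T(\CADD+1)\ge\sum_t\sum_{s\ge t}\Prob_t(\tau\ge s)\ge\Sigma_1+\Sigma_2+\Sigma_3 .
\]
Here $\Sigma_1$ is the contribution of $\{M_s=1\}$. The terms $\Sigma_2$ and $\Sigma_3$ are the contributions of $\{M_s=0\}$ for $s<t+\ell$ and for $t+\ell\le s<t+\ell+\theta$, respectively. Below, $F$, $R$ and $G$ are evaluated on the realized schedule with $n=\tau$.

\emph{Observed slots.} Markov's inequality gives $\Prob_t(\tau\ge t+W)\le2\Prob_\infty(\tau\ge t)/(\beta N)$. By Lemma~\ref{lem:com},
\begin{equation}\label{eq:S1}
\Sigma_1\ge\sum_t\sum_{j=0}^{\lfloor N\rfloor-1}\Prob_t\big(t\le\tau<t+W,\ c(t,\tau+1)>j\big)\ge T(N-\mu-O(1)).
\end{equation}

\emph{Slots skipped within the lead time.} For $t\le s<t+\ell$, both $M_s$ and $c(t,s)$ are $\F_{t-1}$-measurable. Lemma~\ref{lem:com} with $j=c(t,s)$ gives
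\[
\Prob_t(\tau\ge s,M_s=0)\ge\Expect_\infty\big[(1-M_s)(1-H(c(t,s)));\ \tau\ge t\big]-e^a\Expect_\infty[\pi_t].
\]
Sum over $s$ and $t$, and drop the nonnegative terms with $s>\tau$. We obtain $\Sigma_2\ge\Expect_\infty[F]-o(T)$. Also
\[
\frac{\beta w^2}{2b_0}=\frac{\beta\zeta^2}2N-(1-\epsilon)\frac{\beta\sigma\zeta^2}{2I}\Delta+O(\log N).
\]
Together with \eqref{eq:mz}, \eqref{eq:S1} and Lemma~\ref{lem:comb}(a), this yields
\begin{equation}\label{eq:S12}
\frac{\Sigma_1+\Sigma_2}{T}\ge d_{\rm P}N+(1-\epsilon)\frac{\beta\sigma\zeta^2}{2I}\Delta+\frac{\Expect_\infty[R]}T-O(\sqrt N).
\end{equation}
Since $R\ge0$ and $\epsilon$ is arbitrary, the theorem is proved when $\phi\zeta=0$.

\emph{Slots skipped for want of an alert.} Suppose $\phi\zeta>0$ and $\epsilon<\zeta/4$. For $0\le j<\theta$, put $s=t+\ell+j$ and
\[
\mathcal A_{t,j}=\{\tau\ge t,\ c(t,t+\ell)\le\Theta,\ c(t,t+j)\le k_0\}.
\]
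This event is in $\F_{t-1}$ because $\theta<\ell$. On it, $c(t,s)\le2\Theta$. Lemma~\ref{lem:pass} gives $H(2\Theta)=o(1)$, so by Lemma~\ref{lem:com},
\begin{equation}\label{eq:e1}
\Prob_t(\mathcal A_{t,j},\tau<s)\le o(1)\Prob_\infty(\mathcal A_{t,j})+e^a\Expect_\infty[\pi_t].
\end{equation}
The booking $M_s$ is $\F_{t+j-1}$-measurable. On $\mathcal A_{t,j}$, the log density of $\Prob_t$ on this $\sigma$-field is a sum of at most $k_0$ terms, at slots known at time $t-1$. Put $a'=(\frac12-\frac\epsilon4)\log N$. Chebyshev's inequality gives $\max_{i\le k_0}\Prob_1(S_i>a')=o(1)$. Splitting according to whether the log density exceeds $a'$, we get
\begin{equation}\label{eq:e2}
\Prob_t(\mathcal A_{t,j},M_s=1)\le o(1)\Prob_\infty(\mathcal A_{t,j})+e^{a'}\Prob_\infty(\mathcal A_{t,j},M_s=1).
\end{equation}
The last event implies $M_s=1$ and $c(s-\ell,s)\le2\Theta$. Among any $\ell$ consecutive slots, at most $2\Theta+1$ have both properties, as one sees by looking at the last that does. So for fixed $j$ the event occurs for at most $(\tau/\ell+1)(2\Theta+1)$ values of $t$. Summed over $t$ and $j$, the last term of \eqref{eq:e2} is
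\[
O(e^{a'}\theta\,\Theta\,T/N)=O(TN^{1/2-\epsilon/4}\log^3N)=o(T\sqrt N).
\]
Since $\sum_{t,j}\Prob_\infty(\mathcal A_{t,j})=\Expect_\infty[G]$, inequalities \eqref{eq:e1} and \eqref{eq:e2} give
\[
\Sigma_3\ge(1-o(1))\Expect_\infty[G]-o(T\sqrt N).
\]
By \eqref{eq:mz}, $\Expect_\infty[z-rm]\ge\phi T$. Lemma~\ref{lem:comb}(b) then gives
\[
\Expect_\infty[R+G]/T\ge(\phi-K\epsilon)\,\zeta\Delta/\sqrt{2I}-o(1).
\]
Combining these bounds with \eqref{eq:S12}, we have $\CADD\ge d_{\rm P}N+(\kappa-K\epsilon-o(1))\Delta$. Now let $\epsilon\downarrow0$.
\end{IEEEproof}

\subsection{Asymptotic optimality of the LT-CuSum algorithm}
\begin{theorem}\label{thm:main}
Let $\beta\in(0,1)$, $r\in[0,\infty]$ and $\ell=\lfloor rN\rfloor$. With the constants in \eqref{eq:par} and \eqref{eq:const}, as $\alpha\to0$,
\begin{align*}
\WADD^*&=d_{\rm L}N+O(\sqrt N),\\
\CADD^*&=d_{\rm P}N+(\kappa+o(1))\sqrt{N\log N}.
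\end{align*}
The first is attained by $\Psie$. For $r\le1$ the second is also attained by $\Psie$, and its remainder is $O(\sqrt N)$. For $r>1$ it is attained by $\Psib(\epsilon)$, with $\epsilon\to0$ sufficiently slowly.
\end{theorem}
\begin{IEEEproof}
The lower bounds are Theorems~\ref{thm:lowL} and \ref{thm:lowP}. The upper bounds follow from Theorems~\ref{thm:adm}--\ref{thm:upP}, with a diagonal choice of $\epsilon$. For $r\le1$ we use $\CADD\le\WADD$, $d_{\rm P}=d_{\rm L}$ and $\kappa=0$.
\end{IEEEproof}

The minimax delays are monotone in $\ell$. The constants $d_{\rm L}$ and $d_{\rm P}$ are continuous in $r$, and exceed $1$ for $r>0$. This gives the following.

\begin{corrly}
Let $\ell=\ell(\alpha)$ be arbitrary.
\begin{enumerate}
\item Under either criterion, the minimax delay is asymptotic to $N$ if and only if $\ell=o(|\log\alpha|)$.
\item If $\ell/N\to r$, then $\CADD^*\sim\WADD^*$ if and only if $r\le1$.
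\item If $\ell\ge N/\beta$, the expansions in Theorem~\ref{thm:main} are those of $\ell=\infty$. In particular,
\[
\WADD^*\sim\frac N\beta,\qquad \CADD^*\sim\Big(1-\frac{(1-\beta)^2}{2}\Big)\frac N\beta .
\]
\end{enumerate}
\end{corrly}

\section{Trade-off curves}\label{sec:trade}
As a function of $r$, the constant $d_{\rm L}$ is linear up to $1/\beta$ and constant afterwards. The constant $d_{\rm P}$ follows the same line up to $r=1$, and then a parabola that levels off at $1/\beta$. Fractional sampling has $\CADD\sim N/\beta$. It is therefore not first-order optimal even among schedules that ignore the data, and the loss approaches a factor of two for small $\beta$.

The pilot term of $\kappa$ is positive exactly when $1<r<(1-\beta)/\beta$, a range that is nonempty only for $\beta<1/2$. For longer lead times, the bookings made during a burst can cover essentially the whole of the following gap that feedback can reach.

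Table~\ref{tab:trade} evaluates \eqref{eq:const} for the Gaussian example of \cite{bv}. The entries are asymptotic constants, not simulation results.

\begin{table}[htbp]
\centering
\caption{Constants for $\beta=0.25$, $f_0=\mathcal N(0,1)$, $f_1=\mathcal N(0.75,1)$}\label{tab:trade}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
$r$&0&0.5&1&2&3&$\ge4$\\\hline
$d_{\rm L}$&1&1.375&1.75&2.5&3.25&4\\
$d_{\rm P}$&1&1.375&1.75&2.375&2.75&2.875\\
$\kappa$&0&0&0&$2/3$&$4/3$&3\\\hline
\end{tabular}
\end{table}

The second-order term is not small at moderate false alarm rates. At $\alpha=10^{-3}$ and $r\ge4$, both $(d_{\rm L}-d_{\rm P})N$ and $\kappa\Delta$ are about $27$ slots. The first-order constants alone should therefore not be used to choose a schedule in that range.

\section{Conclusions and future work}
We determined the asymptotic minimax delay of data-efficient change detection when observations must be booked in advance. The first-order optimality found in \cite{bv} remains achievable for every lead time that is small compared with the detection delay. Beyond that, each slot of lead time initially costs $1-\beta$ slots of delay. Once the lead time exceeds the full-sampling delay, the criteria of Lorden and Pollak call for different schedules and have different first-order values.

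We have not identified the exact order of the $O(\sqrt N)$ remainders. It would also be of interest to treat an unknown post-change distribution, for which no single burst length is suitable.

\section*{APPENDIX}
\begin{IEEEproof}[Proof of Lemma~\ref{lem:pass}]
Put $N'=a/I=N-O(\log N)$. For $j<N'$, Kolmogorov's inequality gives
\[
H(j)\le\frac{j\sigma^2}{I^2(N'-j)^2}.
\]
With $H\le1$, this yields $\mu\le\sum_{j\le N+1}H(j)=O(\sqrt N)$. For $1\le j\le N-\Delta$ it yields $H(j)/j=O(1/(N\log N))$, which proves the first case. The third case follows from $H\le1$.

For the second case let $n=\lfloor b_0\rfloor$. Since $\Expect_1[e^{-Z_1}]=1$, Ville's inequality in reversed time gives $\Prob_1(\max_{i\le n}(S_i-S_n)>\log N)\le1/N$. Hence, for $j\le b_0$,
\[
1-H(j)\ge\Prob_1(S_n-nI\le-x)-1/N,\qquad x=nI-a+\log N\sim(1-\epsilon)\sigma\Delta .
\]
We use the blocking argument of \cite{acosta}. Fix $y>0$, and split the $n$ summands into
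\[
u=\lceil x^2/(\sigma^2y^2n)\rceil\sim(1-\epsilon)^2(\log N)/y^2
\]
blocks whose lengths differ by at most one. By the central limit theorem, each block sum is at least $x/u$ below its mean with probability $\Phi(-y)+o(1)$, where $\Phi$ is the standard normal distribution function. So $\Prob_1(S_n-nI\le-x)\ge(\Phi(-y)+o(1))^u$. Since $\log\Phi(-y)\sim-y^2/2$ as $y\to\infty$, we obtain
\[
1-H(j)\ge N^{-(1-\epsilon)^2/2-o(1)} .
\]
Finally, $\psi(j)=1-H(j)-(b_0-j)/b_0$. The last term is $O(\Delta/N)$ in the stated range, and $(1-\epsilon)^2<1-\epsilon<1$. This proves the second case.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:com}]
Each value of $\tau$ lies in at most $W$ of the intervals $[t,t+W)$, so $\sum_t\Expect_\infty[\pi_t]\le W$. Since $e^a\le TN^{-5}$, the first claim follows.

For the second, split the event according to whether $\sum_{n=t}^\tau M_nZ_n>a$. If so, the post-change walk has exceeded $a$ within $j$ steps, which has conditional probability $H(j)$. If not, the density of $\Prob_t$ with respect to $\Prob_\infty$ at time $\tau$ is at most $e^a$. That part has conditional probability at most $e^a\pi_t$.
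\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:comb}(a)]
Fix a zero $s=s_j$ with $j>\ell$, and an integer $x\ge1$. The slots $t\in[1,s]$ with $c(t,s)<x$ form an interval ending at $s$. Let $u$ be the number of zeros in it. Unless it is all of $[1,s]$, it contains exactly $x-1$ ones. Since $\ell-w\le N$, in either case
\[
\#\{t\in(s-\ell,s]:c(t,s)\ge x\}\le(\ell-u-x+1)^+\le(w-u)^++(N+1-x)^+ .
\]
Here $(w-u)^+$ is the number of pairs $(i,j)$, with this $j$, for which $c_{ij}\ge x$. Averaging $x$ over the law of $\nu$ gives
\[
\sum_{s-\ell<t\le s}H(c(t,s))\le\mu+\sum_{j-w<i<j}H(c_{ij}).
\]
Summing over $j>\ell$, we get
\[
F\ge(z-\ell)\ell-\mu z-\sum_{\text{pairs}}H(c_{ij})
=(\ell-\mu)z-\ell^2-\frac1{b_0}\sum_{\text{pairs}}c_{ij}+R .
\]
Each one of the sequence lies between the endpoints of at most $w(w-1)/2$ pairs. Hence $\sum c_{ij}\le mw^2/2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:comb}(b)]
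Write $\kappa_0=\zeta/\sqrt{2I}$. We may assume $R\le z\kappa_0\Delta$, since otherwise the claim holds. We first show that the schedule has long, nearly empty stretches. We then show that each of them contributes to $R$ or to $G$.

\emph{Cells.} Let $h=\lfloor\epsilon N\rfloor$ and $h'=\lceil\ell/h\rceil$. For small $\alpha$, $3h<w$. For $q\ge1$ with $qh<z$, \emph{cell} $q$ is the interval $[s_{(q-1)h+1},s_{qh+1})$. It contains $h$ zeros and, say, $m_q$ ones. The first and last $h'+2$ cells are \emph{outer}, and the rest are \emph{inner}. A cell is \emph{heavy} if $m_q>\theta$. An inner heavy cell is \emph{full} if $m_{q-1}+m_q+m_{q+1}>b_0$, and \emph{defective} otherwise. There are at most $3m/b_0$ full cells.

If $q$ is defective, the $h^2$ pairs with $s_i$ in cell $q-1$ and $s_j$ in cell $q+1$ have $\theta<c_{ij}\le b_0$. By Lemma~\ref{lem:pass}, each has $\psi(c_{ij})\ge\theta/(4N)$. Different $q$ give disjoint sets of pairs. Since $\Delta=o(\theta)$, the number of defective cells is at most
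\begin{equation}\label{eq:def}
4NR/(h^2\theta)=o(z/N).
\end{equation}

\emph{Quiet cells.} Call an inner cell $q$ \emph{quiet} if none of the cells $q-1,\dots,q+h'$ is heavy. Let $\mathcal Q$ be the set of quiet cells.

Take a maximal family of full cells whose indices differ pairwise by at least $3$. It has at most $m/b_0\le m/N$ members, and every full cell is within distance $2$ of a member. The full cells near one member prevent at most $h'+6$ cells from being quiet. These contain at most $\ell+7h\le(r+7\epsilon)N$ zeros. By \eqref{eq:def}, the cells excluded by defective cells contain $o(z)$ zeros. The two ends of the sequence account for $O(N)$ more. Therefore
\begin{equation}\label{eq:quiet}
h|\mathcal Q|\ge z-rm-7\epsilon n-O(N).
\end{equation}

\emph{Observations in quiet cells are wasted.} Let $\bar x=\lceil2b_0h\kappa_0\Delta/w^2\rceil$. In each quiet cell, mark $x_q=\min\{m_q,\bar x\}$ of the ones. For a pair $(i,j)$, let $p_{ij}$ be the number of marked ones between its endpoints. Then $p_{ij}\le(w/h+2)\bar x\le K\Delta$.

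Discard a pair if an endpoint lies outside the inner cells, if an endpoint lies in a heavy cell or a neighbor of one, or if a defective cell lies between the endpoints. Each zero is an endpoint of at most $2w$ pairs, and each cell lies between the endpoints of at most $w^2$ pairs. By \eqref{eq:def} and the bound on full cells, at most $K\epsilon nN+O(N^2)$ pairs are discarded.

Every remaining pair satisfies $\psi(c_{ij})\ge(1-\epsilon)p_{ij}/b_0$. Indeed, if no heavy cell lies between its endpoints, then $p_{ij}\le c_{ij}\le(w/h+2)\theta\le N-\Delta$, and the first case of Lemma~\ref{lem:pass} applies. Otherwise a full cell and both of its neighbors lie between the endpoints. None of these three is quiet, so $c_{ij}>b_0+p_{ij}$, and the third case applies.

Each marked one lies between the endpoints of exactly $w(w-1)/2$ pairs. Summing over all pairs and subtracting the discarded ones gives
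\begin{equation}\label{eq:R}
R\ge(1-2\epsilon)\frac{w^2}{2b_0}\sum_{q\in\mathcal Q}x_q-K\epsilon n\Delta-O(N\Delta).
\end{equation}

\emph{A quiet cell with few observations is slow to alert.} Let $G_q$ be the part of the count $G$ with $t$ in cell $q$. We claim that for every quiet cell
\begin{equation}\label{eq:cell}
\frac{w^2}{2b_0}x_q+G_q\ge(1-\epsilon)h\kappa_0\Delta .
\end{equation}
This is immediate if $x_q=\bar x$, so suppose $x_q=m_q$. For $t$ in cell $q$, the interval $[t,t+\ell)$ lies within the cells $q,\dots,q+h'$. Hence $c(t,t+\ell)\le(h'+1)\theta\le\Theta$.

The cell has between $h$ and $h+\theta$ slots. Cut it after every $k_0$-th one and after every $\theta$-th slot. This makes at most $y=m_q/k_0+2h/\theta$ pieces. If $t\le u$ lie in the same piece, then $(t,u-t)$ is counted in $G_q$. By the Cauchy--Schwarz inequality, $G_q\ge h^2/(2y)$. With $\xi=w^2k_0/(2b_0)$, the left side of \eqref{eq:cell} is at least
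\[
\xi y+\frac{h^2}{2y}-\frac{2\xi h}{\theta}\ge h\sqrt{2\xi}-O(h\sqrt N)
=\big(\sqrt{1-\epsilon}+o(1)\big)h\kappa_0\Delta .
\]
This proves \eqref{eq:cell}.

Finally, sum \eqref{eq:cell} over $\mathcal Q$. By \eqref{eq:R} and $h|\mathcal Q|\le n$,
\[
R+G\ge h|\mathcal Q|\,\kappa_0\Delta-K\epsilon n\Delta-O(N\Delta).
\]
The lemma follows from \eqref{eq:quiet}, because $N\Delta=o(N^2)$.
\end{IEEEproof}

\end{document}
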